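# Optimal Data-Independent Exponents for Placing a DBSCAN Core Point and Its Neighbors in One Bucket

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashing-based DBSCAN algorithms recognize a core point in one of two ways. They either collect its neighbors across many hash tables, or they wait for one bucket that holds minPts of them. The first approach is governed by the usual exponent of locality-sensitive hashing (LSH), which is $1/c$ in Hamming space and $1/c^2$ in Euclidean space for approximation factor $c$. We determine the exponent of the second approach for data-independent schemes in unrestricted dimension, as the collision probability $p_2$ of far points tends to zero.

For fixed $k=\text{minPts}-1\ge2$, the exponent is $\min\{1,4(1-1/k)/c\}$ in Hamming space and $\min\{1,4/c^2\}$ in Euclidean space. For growing $k=p_2^{-\mu+o(1)}$, the Euclidean exponent is $\min\{1,4/c^2+4\sqrt\mu/c\}$, and the Hamming exponent is obtained by replacing $c$ with $\sqrt c$. Overlapping buckets attain this value for every $\mu$, and ordinary hash functions attain it up to an explicit threshold on $\mu$. The lower bounds rest on two dimension-free inequalities for noise on the hypercube. For Euclidean $c>2$ and Hamming $c>4$, we also obtain an approximate DBSCAN\* algorithm that only counts bucket sizes and needs no density assumption.

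## 1 INTRODUCTION

Density-based clustering is routinely applied to data with hundreds of features, where grids and trees no longer speed up range queries. Its best-known representative, DBSCAN [10], calls a point a *core point* if at least minPts points lie within distance $\varepsilon$ of it, and forms clusters by linking nearby core points.

Okkels, Aumüller, Thomsen, and Zimek [22] use LSH [14] to solve an approximate version of this problem in any dimension. An LSH family makes a near pair collide with probability at least $p_1$. It makes a far pair, at distance $c\varepsilon$ or more, collide with probability at most $p_2$. About $1/p_1=(1/p_2)^\rho$ tables then ensure that a core point meets each of its neighbors *somewhere*. The neighbors turn up in different tables, so they must be listed and deduplicated. This produces the factor $\text{minPts}^{1-\rho}$ in the running time of [22].

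Several faster methods [9, 15, 24] look only for buckets with at least minPts points. Okkels et al. evaluate one of them, IP.LSH.DBSCAN [15], and find its output unreliable [22, Section 6.2]. This raises the question whether a better hash family could repair the approach:

> *How many tables are needed until one bucket contains a core point together with the neighbors that make it a core point?*

The definition of LSH constrains only pairs, so it does not answer this. For bit sampling, which is optimal for pairs in Hamming space, the exponent for a point with $k$ neighbors is about $k/c$. We show that the true price is a factor of at most four in the exponent, as long as $k$ is subpolynomial in $1/p_2$. We also find the exact price for polynomial $k$.

**Theorem 1.1 (Informal version of Theorem 3.4).** *Let $k=\text{minPts}-1$. For data-independent schemes in unrestricted dimension and $p_2\to0$, the optimal exponent for placing a point and $k$ neighbors in one bucket is the minimum of $1$ and the following value.*

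| | Hamming | Euclidean |
|---|---|---|
| $k=1$ (known [1, 7, 14, 21]) | $1/c$ | $1/c^2$ |
| fixed $k\ge2$ | $4(1-1/k)/c$ | $4/c^2$ |
| $k=p_2^{-\mu+o(1)}\to\infty$ | $4/c+4\sqrt{\mu/c}$ | $4/c^2+4\sqrt\mu/c$ |

*In the last row, for $\mu>4/c$ and $\mu>4/c^2$ respectively, our matching construction uses overlapping buckets, with one bucket per point on average.*

As an illustration, take Euclidean distance, $c=4$, and $p_2=1/n$. Collecting neighbors across tables takes about $n^{1/16}$ tables. Finding them in one bucket takes about $n^{1/4}$ tables, whether minPts is 3 or 1000. For $\text{minPts}=n^{1/4}$ it takes about $n^{3/4}$. For $c\le2$, no data-independent scheme has an exponent below the trivial value 1.

**Contributions.** The main contribution is the lower bound of Section 5. It extends the theorem of O'Donnell, Wu, and Zhou [21] from pairs to neighborhoods, with sharp constants. The Euclidean bound for fixed $k$ follows from [21] by a midpoint argument, but the Hamming bound for $k\ge3$ and the last row of the table need new tools. One of them is that $k$ noisy copies of a random point fall into a set no more often than two copies with $2(1-1/k)$ times as much noise (Lemma 5.1).

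Section 4 gives matching constructions and an efficient version of the overlapping one. This yields a clustering algorithm that computes no distances and relaxes both the core condition and the links by the factor $c$. Under Euclidean distance it is subquadratic for every minPts once $c\ge8.4$, whereas the bound of [22] becomes quadratic as minPts approaches $n$. The paper is theoretical and reports no experiments.

## 2 RELATED WORK

**Hashing-based clustering.** Approximate DBSCAN and its sandwich guarantee are due to Gan and Tao [11]. The algorithm of [22] takes time $\tilde O(d\,n^{1+1/c^2}\text{minPts}^{1-1/c^2})$ under an assumption on neighborhood sizes. For small minPts, this is faster than our counting algorithm. IP.LSH.DBSCAN [15] tests one reference point per large bucket against the other members of that bucket. Esfandiari et al. [9] and Shin et al. [24] declare a point a core point if its bucket is large. Their guarantees concern level sets of a sampled density and do not address worst-case data.

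**Optimal LSH.** Bit sampling [14] and ball carving [1] attain the pairwise exponents. The matching lower bound [21] uses the log-convexity of noise stability, which is also the last step of our proofs. Overlapping buckets are known as locality-sensitive filters [4], and Christiani [7] carried the pairwise lower bound over to them. Shrivastava and Li [25] use multiway MinHash collisions for similarity search. Sparse covers [2] and low-diameter partitions [5] can keep entire balls together, at a cost that depends on the number of points or on the dimension. To our knowledge, optimal exponents in terms of the neighborhood size have not been studied.

**Noise inequalities.** The probability that $k$ noisy copies agree is studied as non-interactive correlation distillation [19] and as $q$-stability; see [26]. That literature mainly seeks the best function at a given noise level. We compare two moments of one arbitrary function at different noise levels. The proof combines Gross's idea of differentiating in the exponent [12] with a discrete form of Hamilton's gradient estimate [13], which we derive by standard semigroup interpolation [3].

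**Correlated sampling.** Our hash family applies the Poisson functional representation [17] to Gaussian densities. Its pairwise collision probability is analyzed in [18, 20], and the use of correlated sampling for LSH goes back to [6]. The efficient index borrows product codes from [4] and random Fourier features from [23].

## 3 PRELIMINARIES

### 3.1 Definitions

The data set $S$ consists of $n$ points in Hamming space $\{0,1\}^d$ or Euclidean space $\mathbb R^d$. Fix $c>1$ and put
$$C=c\ \text{ in Hamming space},\qquad C=c^2\ \text{ in Euclidean space}.$$
We regard the cube as a subset of $\mathbb R^d$. Hamming distance is then squared Euclidean distance, so in both spaces $C$ is the ratio of the squared Euclidean far and near thresholds.

Let $k=\text{minPts}-1\ge1$. A point of $S$ is an *$\varepsilon$-core point* if at least minPts points of $S$, itself included, are within distance $\varepsilon$ of it. The *DBSCAN\* clusters* at radius $\varepsilon$ [8] are the components of the graph that joins $\varepsilon$-core points at distance at most $\varepsilon$.

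**Definition 3.1 (Sandwiched clustering [11, 22]).** A collection of disjoint subsets of $S$ is *$c$-sandwiched* if every cluster at radius $\varepsilon$ lies in one of them, and each of them lies in a cluster at radius $c\varepsilon$.

The union of such a collection is a $c$-approximate core point set in the sense of [22, Definition 3.1]. Being sandwiched is the guarantee of [22, Theorem 3.4]. It is weaker than [22, Definition 3.3], which keeps the links exact.

### 3.2 Locality-sensitive hashing for neighborhoods

**Definition 3.2 (Bucketing).** A *bucketing* is a random countable collection of subsets of the space, called *buckets*, that is drawn independently of the data. It has *load* at most $L$ if every point lies in at most $L$ buckets in expectation.

The preimages of a random hash function form a bucketing of load 1. A *$k$-star* is a tuple $(q,x_1,\dots,x_k)$, with repetitions allowed, in which every $x_i$ is within distance $\varepsilon$ of $q$. Two points are *far* if their distance is at least $c\varepsilon$.

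**Definition 3.3 (Sensitivity).** A bucketing of load at most 1 is *$(k,p_1,p_2)$-sensitive* if:

1. every $k$-star is contained in some bucket with probability at least $p_1$, and
2. every far pair shares at most $p_2$ buckets in expectation.

For hash functions and $k=1$, this is ordinary LSH. Sensitivity for $k$ implies sensitivity for all smaller values.

### 3.3 Objective

Let $\rho_k(p_2)$ be the infimum of all $\rho$ such that a $(k,p_2^\rho,p_2)$-sensitive bucketing exists for every $d$ and $\varepsilon$. Define $\rho_k^{\rm hash}(p_2)$ in the same way, allowing only hash functions. A hash function that is constant with probability $p_2$ and injective otherwise shows that $\rho_k\le\rho_k^{\rm hash}\le1$.

**Theorem 3.4 (Optimal exponents).** *Fix $c>1$ and let $p_2\to0$.*

*(a) For fixed $k\ge2$, both $\rho_k$ and $\rho_k^{\rm hash}$ converge to $\min\{1,4(1-1/k)/c\}$ in Hamming space and to $\min\{1,4/c^2\}$ in Euclidean space.*

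*(b) If $k\to\infty$ and $\ln k/\ln(1/p_2)\to\mu\in[0,\infty)$, then in both spaces*
$$\rho_k\to\min\big\{1,\ 4/C+4\sqrt{\mu/C}\big\}.$$
*For $\mu\le4/C$, the exponent $\rho_k^{\rm hash}$ has the same limit. For every $\mu$, we have $\limsup\rho_k^{\rm hash}\le4/C+4\sqrt{2\mu/C}$.*

The upper bounds are proved in Section 4.1 and the lower bounds in Section 5.

## 4 PROPOSED ALGORITHM

Section 4.1 describes two ideal constructions and ignores their evaluation time. Section 4.2 builds an efficient index, Section 4.3 uses it for clustering, and Section 4.4 contains the analysis.

### 4.1 Motivation for the data structure

Put $b=\ln(1/p_2)$ and scale $\mathbb R^d$ so that far pairs have Euclidean distance at least $\sqrt{8b}$. Let $\nu_x$ be the density of the Gaussian $N(x,I)$. Draw a Poisson process of atoms $(z,\tau)$ on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity.

- The *Gaussian bucketing* has one bucket $\{x:\nu_x(z)\ge\tau\}$ for each atom.
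- The *Gaussian hash function* maps $x$ to the atom that minimizes $\tau/\nu_x(z)$.

For each $x$, the values $\tau/\nu_x(z)$ form a Poisson process of rate 1. Hence the bucketing has load 1, and the minimizer almost surely exists and is unique. A point for which this fails is hashed to its own bucket.

**Lemma 4.1.** *In both constructions, a far pair shares at most $p_2$ buckets in expectation. Let $Q$ be a set of at most $m$ points in a Euclidean ball of radius $R$. The probability that one bucket contains $Q$ is at least*
$$\tfrac12\exp\big(-R^2/2-R\sqrt{2\ln m}\big)$$
*for the Gaussian bucketing. For the Gaussian hash function and every $\theta>0$, it is at least*
$$m^{-1/\theta}\exp\big(-\max\{1+\theta,2\theta\}R^2/2\big).$$

*Proof.* Both constructions are translation invariant, so we center the ball at the origin. Let $Y,Z$ be independent standard Gaussian vectors.

In the bucketing, the number of buckets containing a finite set $Q$ is Poisson with mean $\int\min_{x\in Q}\nu_x\le1$. For a far pair, this mean is at most
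$$\int\sqrt{\nu_x\nu_{x'}}=e^{-\|x-x'\|^2/8}\le p_2.$$
For $Q$ in the ball, the mean equals $\mathbb E\min_x e^{\langle x,Z\rangle-\|x\|^2/2}$. By Jensen's inequality and the bound $\mathbb E\max_x\langle x,Z\rangle\le R\sqrt{2\ln m}$, it is at least $\exp(-R^2/2-R\sqrt{2\ln m})$. The claim follows from $1-e^{-v}\ge v/2$ on $[0,1]$.

For the hash function, put
$$D(z)=\int\max_{x\in Q}\frac{\nu_x(y)}{\nu_x(z)}\,dy.$$
An atom $(z,\tau)$ is the minimizer for all of $Q$ exactly when a certain region of volume $\tau D(z)$ contains no other atom. By the Mecke formula [16], the collision probability is
$$\iint e^{-\tau D(z)}\,d\tau\,dz=\int\frac{dz}{D(z)}.$$
Since $1/D(z)\le\min_x\nu_x(z)$, the bound for far pairs carries over.

Next, $\nu_x(y)/\nu_x(z)=e^{\langle x,y-z\rangle}\nu_0(y)/\nu_0(z)$. The collision probability therefore equals $\mathbb E[1/M]$, where $M=\mathbb E_Y\max_xe^{\langle x,Y-Z\rangle}$. By Jensen's inequality, it is at least $(\mathbb EM^\theta)^{-1/\theta}$. For $\theta\le1$,
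$$\mathbb EM^\theta\le\mathbb E\Big(\sum_xe^{R^2/2-\langle x,Z\rangle}\Big)^\theta\le m\,e^{\theta(1+\theta)R^2/2}.$$
For $\theta\ge1$, we have $\mathbb EM^\theta\le\sum_x\mathbb Ee^{\theta\langle x,Y-Z\rangle}\le m\,e^{\theta^2R^2}$. □

*Proof of the upper bounds in Theorem 3.4.* A $k$-star lies in a ball with $R^2/2=4b/C$. Up to $o(1)$, Lemma 4.1 gives the exponent $4/C+4\sqrt{\mu/C}$ for bucketings and
$$\mu/\theta+(4/C)\max\{1+\theta,2\theta\}$$
for hash functions, where $\mu=0$ if $k$ is fixed. For $\mu=0$, let $\theta\to0$. For $0<\mu\le4/C$, take $\theta=\sqrt{\mu C}/2\le1$. For general $\mu>0$, bound the maximum by $1+2\theta$ and take $\theta=\sqrt{\mu C/8}$.

It remains to gain the factor $1-1/k$ in Hamming space. Before scaling, put $v_0=0$ and $v_i=x_i-q$. Then $\|v_i\|^2\le\varepsilon$ and $\langle v_i,v_j\rangle\ge0$. The center of the smallest enclosing ball is a convex combination $\sum_i\lambda_iv_i$ of points on its boundary. Its squared radius is therefore
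$$\sum_i\lambda_i\|v_i\|^2-\Big\|\sum_i\lambda_iv_i\Big\|^2\le\varepsilon\sum_{i=1}^k\lambda_i(1-\lambda_i)\le\varepsilon\max_{0\le y\le1}\Big(y-\frac{y^2}k\Big).$$
For $k\ge2$, the maximum is $1-1/k$. Apply Lemma 4.1 to this ball. □

### 4.2 Index building

To obtain a finite index, we replace the Gaussian densities by bounded random functions with nearly the same moments.

**Lemma 4.2.** *Fix $\theta,\eta>0$ and put $\chi=(1+\eta)\,4\theta(1+\theta)/C$. There is a constant $G$ such that for every $b_0\ge1$ there is a random function $f:\mathbb R^d\to(0,e^{Gb_0}]$, computable in time $O(db_0)$, with:*

1. *$\mathbb Ef(x)=1$ for all $x$;*
2. *$\mathbb E\sqrt{f(x)f(y)}\le e^{-b_0}$ for far pairs;*
3. *$\mathbb E[f(q)^{1+\theta}f(x)^{-\theta}]\le e^{\chi b_0}$ for pairs within distance $\varepsilon$.*

*Proof.* Scale the Euclidean far threshold to 1. For a small constant $\zeta>0$, let
$$g(x)=1+\zeta\cos(\langle\omega,x\rangle+\varphi),$$
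with $\omega\sim N(0,2\zeta I)$ and an independent uniform phase $\varphi$. Then $\mathbb Eg(x)=1$ and
$$\mathbb E(g(x)-g(y))^2=\zeta^2\big(1-e^{-\zeta\|x-y\|^2}\big).$$
This is at least $\zeta^3(1-\zeta)$ for far pairs and at most $\zeta^3/C$ for near pairs. For a far pair,
$$\mathbb E\sqrt{g(x)g(y)}=1-\tfrac12\mathbb E\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2\le1-\frac{\zeta^3(1-\zeta)}{8(1+\zeta)}.$$
For a near pair, write $g(q)^{1+\theta}g(x)^{-\theta}=g(x)(1+v)^{1+\theta}$ with $v=g(q)/g(x)-1=O(\zeta)$. Since $\mathbb E[g(x)v]=0$, Taylor's theorem bounds the expectation by $1+(1+O(\zeta))\theta(1+\theta)\zeta^3/(2C)$.

Let $f$ be the product of $\lceil8(1+\zeta)b_0/(\zeta^3(1-\zeta))\rceil$ independent copies of $g$. All claims hold if $\zeta$ is small enough in terms of $\theta$ and $\eta$. □

The index has a constant number $H$ of levels and a parameter $b\ge H$. Set
$$b_0=b/H,\qquad F=e^{Gb_0},\qquad N=\lceil F\ln(4H)\rceil,\qquad a=\frac{\ln(2^{H+2}k)+\chi b}{\theta}.$$
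For each $j\le H$ and $i\le N$, independently draw a function $f_{j,i}$ from Lemma 4.2 and a uniform $U_{j,i}\in(0,F]$. Define
$$W_{j,i}(x)=\min\{1,f_{j,i}(x)/U_{j,i}\}.$$
The bucket with key $(i_1,\dots,i_H)$ contains the points with $\prod_jW_{j,i_j}(x)\ge e^{-a}$. Since $W_{j,i}\le1$, the keys of a point can be listed by a depth-first search that abandons a prefix once its product falls below $e^{-a}$.

### 4.3 Core point identification and merging

> **Algorithm 1: CountDBSCAN**
>
> 1. Build $\lceil3\log_2n\rceil$ independent indexes and insert $S$ into each.
> 2. For every bucket with at least minPts points, mark its points and unite them in a union-find structure.
> 3. Return the resulting classes of marked points. All other points are noise.

### 4.4 Analysis of the algorithm

We assume unit-cost real arithmetic, elementary functions, and sampling. For $C>4$ and $\lambda\in[0,1]$, put
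$$\Xi(y)=\frac{4(2+y)}C+4\sqrt{\frac{\lambda(2+y)}C}.$$
This function is concave, positive at 0, and has limiting slope $4/C<1$. It thus has a unique positive fixed point $\kappa=\kappa(C,\lambda)$. For $y\ge0$, we have $\Xi(y)\le y$ exactly when $y\ge\kappa$.

**Theorem 4.3 (Correctness and running time).** *Fix $C>4$, $\lambda\in[0,1]$, and $\kappa'>\kappa(C,\lambda)$. If $2\le\text{minPts}\le n^{\lambda+o(1)}$, then Algorithm 1 with suitable parameters returns a $c$-sandwiched clustering with probability $1-o(1)$. Its expected running time is $O(d\,n^{1+\kappa'})$.*

For $\lambda=0$ we get $\kappa=8/(C-4)$. For $\lambda=1$ we get $\kappa<1$ whenever $\sqrt C>\sqrt{12}\,(1+\sqrt2)\approx8.36$. The proof relies on the following properties of one index.

**Lemma 4.4.** *Let $\Gamma=(N(1+\ln F+b_0)/F)^H$, which is polynomial in $b$.*

1. *For every point and every $j\le H$, at most $\Gamma e^a$ prefixes of length $j$ survive the search in expectation. In particular, the load is at most $\Gamma e^a$.*
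2. *A far pair shares at most $\Gamma e^{a-b}$ buckets in expectation.*
3. *Every $k$-star lies in some bucket with probability at least $1/2$.*

*Proof.* For $0<v\le F$, we have $\mathbb E\min\{1,v/U\}=v(1+\ln(F/v))/F$, which is concave and increasing in $v$. Lemma 4.2 gives $\mathbb EW(x)\le(1+\ln F)/F$. For a far pair, it gives
$$\mathbb E\sqrt{W(x)W(y)}\le\mathbb E\min\big\{1,\sqrt{f(x)f(y)}/U\big\}\le e^{-b_0}(1+\ln F+b_0)/F.$$
The levels are independent. Markov's inequality, summed over prefixes or keys, proves the first two claims.

Now fix a star with center $q$. Each event $U_{j,i}\le f_{j,i}(q)$ has probability $1/F$, so with probability at least $3/4$ every level has such an index. Condition on this, and let $i_j$ be the first one on level $j$.

This selection is rejection sampling. The functions $f_{j,i_j}$ are independent, and each has density $f(q)$ with respect to the original law of $f$. We have $W_{j,i_j}(q)=1$. For a neighbor $x$, we have $W_{j,i_j}(x)\ge\min\{1,f_{j,i_j}(x)/f_{j,i_j}(q)\}$, and hence
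$$\mathbb E\,W_{j,i_j}(x)^{-\theta}\le1+\mathbb E[f(q)^{1+\theta}f(x)^{-\theta}]\le2e^{\chi b_0}.$$
By Markov's inequality, $x$ misses the bucket $(i_1,\dots,i_H)$ with probability at most $2^He^{\chi b-\theta a}=1/(4k)$. A union bound over the $k$ neighbors proves the third claim. □

*Proof of Theorem 4.3.* Set $b=(2+\kappa')\ln n$. Then
$$\frac a{\ln n}\le\frac\lambda\theta+(1+\eta)\frac{4(1+\theta)(2+\kappa')}C+o(1).$$
At $\eta=0$, the infimum of the main terms over $\theta$ is $\Xi(\kappa')<\kappa'$. Fix $\theta$ and $\eta$ so that $e^a\le n^{\kappa'-\Omega(1)}$. Then fix $H$ so large that $N\Gamma e^a\le n^{\kappa'-\Omega(1)}$.

Inserting a point into one index takes expected time $O(dNb+N\Gamma e^a)$. Repetitions, sorting the keys, and union-find add polylogarithmic factors. This proves the time bound.

The expected number of far collisions in $S$ is $O(n^2\log n\cdot\Gamma e^{a-b})=o(1)$. If there are none, every marked point is a $c\varepsilon$-core point, and the points in a bucket are pairwise within distance $c\varepsilon$. Each output class then lies in a cluster at radius $c\varepsilon$.

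For each pair $p,q$ of $\varepsilon$-core points at distance at most $\varepsilon$, including $p=q$, fix a star of minPts data points that is centered at $p$ and contains $q$. With probability at least $1-n^2\cdot n^{-3}$, each of these stars lies in a bucket. All $\varepsilon$-core points are then marked, and adjacent ones are united. □

## 5 LOWER BOUNDS

### 5.1 From buckets to noise

Let $x^i$ denote $x\in\{0,1\}^d$ with bit $i$ flipped. Expectations over the cube are uniform. Define
$$\mathcal Lf(x)=\frac1d\sum_i\big(f(x^i)-f(x)\big),\qquad T_s=e^{s\mathcal L},$$
$$\mathcal E(f,g)=-\mathbb E[f\,\mathcal Lg]=\tfrac12\,\mathbb E_{x,i}\big(f(x)-f(x^i)\big)\big(g(x)-g(x^i)\big).$$
Thus $T_sf(x)$ is the mean of $f$ at a *noisy copy* of $x$, obtained by a Poisson$(s)$ number of independent uniform bit flips. The operator $\mathcal L$ is self-adjoint and negative semidefinite.

Take a $(k,p_1,p_2)$-sensitive bucketing on the cube with Hamming thresholds $r$ and $Cr$. In the Euclidean case, we obtain it by restricting a bucketing with $\varepsilon=\sqrt r$. Let $w(A)$ be the expected number of buckets equal to the nonempty set $A$. Then $\sum_{A\ni x}w(A)\le1$ for all $x$. Put
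$$S_j(s)=\sum_Aw(A)\,\mathbb E(T_s1_A)^j,\qquad K(s)=\sum_Aw(A)\,\mathbb E[1_AT_s1_A]=S_2(s/2).$$

Fix $\eta\in(0,1)$, and let $t=(1-\eta)r$ and $u=(1+\eta)Cr$. Choose $r\ge G_0\ln(2k/p_2)$ and $d\ge G_0r$ for a large constant $G_0=G_0(\eta,C)$.

At time $t$, the distance to a noisy copy is at most a Poisson$(t)$ variable. At time $u$, it is binomial with mean at least $u-u^2/d$. By Chernoff bounds, the former exceeds $r$ with probability at most $1/(2k)$, and the latter is below $Cr$ with probability at most $p_2$. Sensitivity therefore gives
$$\sum_Aw(A)\,\mathbb E[1_A(T_t1_A)^k]\ge p_1/2,\qquad K(u)\le2p_2.\tag{5.1}$$

As in [21], the spectral decomposition writes $K$ as a nonnegative combination of nonincreasing exponentials. So $K$ is nonincreasing and log-convex, with $K(0)\le1$. It follows that $K(u)\ge K(s)^{\max\{1,u/s\}}$ for $s>0$. For $p_2<1/2$, we obtain
$$K(s)\ge p_1/8\quad\Longrightarrow\quad\frac{\ln(8/p_1)}{\ln(1/(2p_2))}\ge\min\{1,s/u\}.\tag{5.2}$$
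For $k=1$, taking $s=t$ and $\eta\to0$ recovers the known bound $1/C$. For larger $k$, we will establish the premise of (5.2) at a later time $s$.

We use one interpolation identity throughout. For a positive function $g$, define
$$I(g)(x)=\frac1d\sum_i\Big(g(x^i)\ln\frac{g(x^i)}{g(x)}-g(x^i)+g(x)\Big).$$
Each summand is nonnegative and jointly convex in $(g(x),g(x^i))$. Moreover, $I(g)=\mathcal L(g\ln g)-(1+\ln g)\mathcal Lg$. Hence the derivative of $T_y[(T_{s-y}f)\ln T_{s-y}f]$ with respect to $y$ is $T_yI(T_{s-y}f)$. For $0<f\le1$ and $g=T_sf$, integration gives the pointwise bound
$$\int_0^sT_yI(T_{s-y}f)\,dy=T_s(f\ln f)-g\ln g\le g\ln(1/g).\tag{5.3}$$

### 5.2 A fixed number of neighbors

**Lemma 5.1 (From $k$ copies to two).** *For all $f:\{0,1\}^d\to[0,1]$, $t>0$, and real $k\ge2$,*
$$\mathbb E(T_tf)^k\le\mathbb E\big(T_{2(1-1/k)t}f\big)^2.$$

*Proof.* By continuity, assume $f>0$. The operator $T_y$ is an average and commutes with bit flips, so convexity gives $T_yI(T_{s-y}f)\ge I(T_sf)$. With $g=T_sf$, inequality (5.3) becomes Hamilton's estimate
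$$s\,I(g)\le g\ln(1/g).\tag{5.4}$$

We next show that for every real $j\ge2$,
$$\mathcal E(g,g^{j-1})\le(j-1)\,\mathbb E[g^{j-1}I(g)].\tag{5.5}$$
Both sides are sums over the edges of the cube, and both are homogeneous of degree $j$. It suffices to consider one edge on which $g$ takes the values $e^{\pm v}$, with $v\ge0$. Up to a common factor, this edge contributes $\sinh v\sinh((j-1)v)$ to the left side and
$$(j-1)\big[\sinh v\sinh((j-1)v)-v\sinh((j-2)v)\big]$$
to the right side. So we need
$$(j-1)\,v\sinh((j-2)v)\le(j-2)\sinh v\,\sinh((j-1)v).$$
This holds because $v\le\sinh v$ and $\sinh(z)/z$ is increasing for $z>0$.

Now let the time depend on the exponent. Put $s(j)=(1-1/k)\,t\,j/(j-1)$ and $g=T_{s(j)}f$. Since $s'(j)=-s/(j(j-1))$,
$$\frac d{dj}\mathbb Eg^j=\mathbb E[g^j\ln g]+\frac s{j-1}\mathcal E(g,g^{j-1})\le\mathbb E\big[g^{j-1}\big(g\ln g+sI(g)\big)\big]\le0,$$
by (5.5) and (5.4). Comparing $j=k$ with $j=2$ proves the lemma. □

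*Proof of the lower bounds in Theorem 3.4(a), and in (b) for $\mu=0$.* For every integer $2\le j\le k$, inequality (5.1) and Lemma 5.1 give
$$p_1/2\le S_j(t)\le K\big(4(1-1/j)t\big).$$
Apply (5.2), let $p_2\to0$, and then let $\eta\to0$. In both spaces,
$$\liminf\rho_k\ge\min\{1,4(1-1/j)/C\}.\tag{5.6}$$
Taking $j=k$ proves the Hamming case of (a). If $k\to\infty$, every fixed $j$ is allowed, which gives $\min\{1,4/C\}$.

In Euclidean space, two points at distance at most $2\varepsilon$ form a 2-star with their midpoint. If $c\le2$, applying this to a pair at distance $c\varepsilon$ gives $p_1\le p_2$. If $c>2$, the bucketing is $(1,p_1,p_2)$-sensitive for radius $2\varepsilon$ and factor $c/2$. The bound for $k=1$ then gives $4/c^2$. □

### 5.3 A growing number of neighbors

If a bucket holds a very large number of noisy copies of a point, a single copy must be very unlikely to leave it. We show that the copies then stay inside for a longer time.

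**Lemma 5.2 (Many neighbors buy time).** *Suppose that $\sum_Aw(A)\,\mathbb E[1_A(T_t1_A)^k]\ge p>0$. Put $a=\ln(4/p)$ and $R_a(y)=(\sqrt y+\sqrt{y+a})^2$. Let $j\ge2$ be an integer with $k\ge20ja$, and let*
$$\gamma=\frac{R_a(\ln(k/(2a)))}{R_a(\ln(10j))}\ge1.$$
*Then $S_j(\gamma t)\ge p/4$.*

The proof needs a bound on how fast the probability of moving between two sets can grow.

**Lemma 5.3.** *Let $\phi,\psi:\{0,1\}^d\to[0,1]$ be random functions on a finite probability space, and let $\mathbb E$ include this randomness. Suppose that $\mathbb E\phi\ge e^{-a}$, and that $P(s)=\mathbb E[\phi\,T_s\psi]$ is positive for $s>0$. Put $\alpha(s)=\ln(\mathbb E\phi/P(s))$. Then $s\,R_a(\alpha(s))$ is nondecreasing on $s>0$.*

*Proof.* We may replace $\phi$ by $\xi+(1-\xi)\phi$ and $\psi$ by $\xi+(1-2\xi)\psi$, and let $\xi\to0$ at the end. So assume $\phi>0$ and $0<\psi<1$, which gives $\alpha>0$.

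We first claim that all positive functions $\Phi,\Psi$ satisfy
$$-\mathcal E(\Phi,\Psi)\le\sqrt{\mathbb E[\Phi I(\Psi)]\;\mathbb E[\Psi I(\Phi)]}.\tag{5.7}$$
By Cauchy–Schwarz, it suffices to prove this for the contribution of one edge. That contribution to the left side is positive only if $\Phi$ and $\Psi$ change in opposite directions along the edge. By homogeneity, we may then take their values to be $(e^v,e^{-v})$ and $(e^{-z},e^z)$, with $v,z>0$.

Put $D=\sinh v\sinh z$ and $B=\sinh(v+z)$. Up to a common factor, the edge contributes $D$ to $-\mathcal E(\Phi,\Psi)$, it contributes $zB-D$ to $\mathbb E[\Phi I(\Psi)]$, and it contributes $vB-D$ to $\mathbb E[\Psi I(\Phi)]$. The inequality $D^2\le(zB-D)(vB-D)$ is equivalent to $B/D\ge1/v+1/z$. It holds because $B/D=\coth v+\coth z$. This proves (5.7).

For each $y\in[0,s]$, we have $P'(s)=-\mathcal E(T_y\phi,T_{s-y}\psi)$. Integrate over $y$, and apply (5.7) and Cauchy–Schwarz:
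$$sP'(s)\le\Big(\int_0^s\mathbb E[T_y\phi\cdot I(T_{s-y}\psi)]\,dy\Big)^{1/2}\Big(\int_0^s\mathbb E[T_{s-y}\psi\cdot I(T_y\phi)]\,dy\Big)^{1/2}.$$
By self-adjointness and (5.3), the first integral is at most $\mathbb E[\phi\,g\ln(1/g)]$ with $g=T_s\psi$. Jensen's inequality under the density $\phi/\mathbb E\phi$ bounds this by $P\alpha$. Symmetrically, the second integral is at most $P\ln(\mathbb E\psi/P)\le P(\alpha+a)$. Thus
$$s\alpha'=-sP'/P\ge-\sqrt{\alpha(\alpha+a)}.$$
The derivative of $\ln R_a(y)$ is $1/\sqrt{y(y+a)}$. Hence the derivative of $\ln s+\ln R_a(\alpha(s))$ is nonnegative. □

*Proof of Lemma 5.2.* Define the interior of a bucket $A$ as
$$A^\circ=\{x\in A:T_t1_{A^c}(x)\le a/k\}.$$
On $A\setminus A^\circ$, we have $(T_t1_A)^k\le e^{-a}=p/4$. Since the load is at most 1,
$$\pi:=\sum_Aw(A)\,\mathbb E1_{A^\circ}\ge3p/4.$$
Let $\Lambda(s)=\sum_Aw(A)\,\mathbb E[1_{A^\circ}T_s1_{A^c}]$ be the weight that starts in an interior and is outside the bucket at time $s$. By definition, $\Lambda(t)\le\pi a/k$. Bernoulli's inequality gives $S_j(s)\ge\pi-j\Lambda(s)$, so it suffices to prove $\Lambda(\gamma t)\le\pi/(2j)$.

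The kernel of $T_s$ is strictly positive for $s>0$. Thus $\Lambda$ is either identically zero, in which case we are done, or positive for all $s>0$.

To apply Lemma 5.3, we combine all buckets into two random sets. Select each $A$ independently with probability $1-e^{-w(A)}$. Let $\phi$ indicate the union of the selected interiors, and let $\psi$ indicate the complement of the union of the selected sets. Then
$$e^{-a}\le\pi/2\le\mathbb E\phi\le\pi.$$

For points $x,y$, put
$$w_1=\sum_{A\ni y}w(A),\qquad w_2=\sum_{A:\ x\in A^\circ,\ y\notin A}w(A).$$
Both sums are at most 1. We have $\phi(x)\psi(y)=1$ exactly when no set from the first sum is selected and some set from the second is. The two families are disjoint, so this has probability $e^{-w_1}(1-e^{-w_2})\in[w_2/5,w_2]$. Averaging over $x$ and its noisy copy $y$ gives
$$\Lambda(s)/5\le P(s)\le\Lambda(s).$$

In particular, $\alpha(t)\ge\ln(k/(2a))$. By Lemma 5.3,
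$$R_a(\alpha(\gamma t))\ge R_a(\alpha(t))/\gamma\ge R_a(\ln(10j)).$$
Since $R_a$ is increasing, $P(\gamma t)\le\pi/(10j)$. Therefore $\Lambda(\gamma t)\le\pi/(2j)$. □

*Proof of the lower bound in Theorem 3.4(b) for $\mu>0$.* Write $b=\ln(1/p_2)$. Suppose that values of $p_1$ with $\ln(1/p_1)/b\to\rho<1$ are attainable along a subsequence. By (5.6), $\rho>0$.

Fix $j$ and $\eta$, and apply Lemma 5.2 with $p=p_1/2$. Here $a\sim\rho b$ and $\ln(k/(2a))\sim\mu b$. So eventually $k\ge20ja$, and
$$\gamma\to\gamma_\infty=\big(\sqrt\mu+\sqrt{\mu+\rho}\big)^2/\rho.$$
Lemmas 5.1 and 5.2 give
$$K\big(4(1-1/j)\gamma t\big)\ge S_j(\gamma t)\ge p_1/8.$$
Apply (5.2), pass to the limit, and then let $j\to\infty$ and $\eta\to0$. Since $\rho<1$, we obtain $\rho\ge4\gamma_\infty/C$. Equivalently,
$$\frac2{\sqrt C}\le\frac\rho{\sqrt{\mu+\rho}+\sqrt\mu}=\sqrt{\mu+\rho}-\sqrt\mu.$$
Solving for $\rho$ gives $\rho\ge4/C+4\sqrt{\mu/C}$. □

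For any fixed loss in the exponent, these proofs need only dimension $O(\log(k/p_2))$.

### 5.4 Consequences for clustering

The exponent $\kappa$ of Theorem 4.3 is optimal among bucketings with the two properties on which the correctness proof relies.

**Corollary 5.4.** *Let $C>4$, $\lambda\in[0,1]$, and $k=n^{\lambda+o(1)}\to\infty$. Suppose that for every $d$ and $\varepsilon$ there is a bucketing of load at most $L$ in which every $k$-star lies in a bucket with probability at least $1/2$, and every far pair shares $O(n^{-2})$ buckets in expectation. Then $L\ge n^{\kappa(C,\lambda)-o(1)}$.*

*Proof.* Otherwise, $L\le n^y$ infinitely often for some $0<y<\kappa$. Use the bucketing with probability $n^{-y}$, and use no buckets otherwise. The result is sensitive with $p_1=n^{-y}/2$ and $p_2=\Theta(n^{-2-y})$. Theorem 3.4(b) with $\mu=\lambda/(2+y)$ gives $y\ge\Xi(y)$, which contradicts $y<\kappa$. □

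Lowering the bucket threshold by a constant factor does not remove the factor four either. Suppose we require only that, with probability $p_1$, some bucket contains a fixed fraction $\beta>0$ of the $k$ neighbors. The noisy copies are exchangeable, so for fixed $j$ and large $k$ we have $S_j(t)\ge(\beta/2)^jp_1/2$. Constant factors do not affect the limit in (5.2). As $k\to\infty$, the exponent is therefore still at least $\min\{1,4/C\}$.

## 6 CONCLUSION

We determined the optimal data-independent exponent for finding a core point and its neighbors in one bucket, in high-dimensional Hamming and Euclidean space. For growing but subpolynomial minPts, it is four times the pairwise exponent, capped at 1. For polynomial minPts, a square-root term is added. This quantifies what the algorithm of [22] gains by collecting neighbors across tables.

One case remains open. For $\mu>4/C$, our bounds for non-overlapping hash functions differ by a factor of at most $\sqrt2$, and we do not know whether overlap is necessary there. Data-dependent bucketings lie outside our lower bounds and may do better.
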